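\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}
\newcommand{\ccone}{\overline{\cone}}
\newcommand{\N}{\mathbb N}\newcommand{\Q}{\mathbb Q}\newcommand{\R}{\mathbb R}
\newcommand{\bA}{\mathbf A}\newcommand{\bD}{\mathbf D}\newcommand{\bI}{\mathbf I}
\newcommand{\bL}{\mathbf L}\newcommand{\bS}{\mathbf S}\newcommand{\bW}{\mathbf W}
\newcommand{\bU}{\mathbf U}\newcommand{\bP}{\mathbf P}\newcommand{\one}{\mathbf 1}
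\newcommand{\hub}{\mathsf{hub}}\newcommand{\leaf}{\mathsf{leaf}}
\newcommand{\score}{\mathsf{score}}

\title{A Matter of Degree: Deciding Which of Two\\ Graph Convolutional Networks Is Stronger}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One graph neural network is weaker than another if, in every round, it separates only vertices that the other separates too. Geerts, Mazowiecki and P\'erez used this order to rank classes of networks, and found that graph convolutional networks (GCNs) can be one step ahead of the Weisfeiler-Lehman algorithm. We ask whether the order can be \emph{decided} for two given networks, over all graphs. We answer this for ReLU networks with rational weights that propagate labels by $(\bD+\rho\bI)^{-\alpha}(\bA+p\bI)(\bD+\rho\bI)^{-\beta}$ with $0\le\alpha<1$. The problem is decidable precisely for the architectures that are one step ahead: (i)~for $\beta=0$ it is undecidable, even for unlabelled graphs and a fixed number of rounds; (ii)~for $\beta>0$, which includes the GCNs of Kipf and Welling, it is EXPTIME-complete, and coNP-complete for any fixed number of rounds from two onwards. The reason for (ii) is that the degrees of neighbours can imitate edge weights exactly. As a result, the values that a GCN aggregates over all graphs are dense in a computable polyhedral cone.
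\end{abstract}

\section{Introduction}

A graph neural network (GNN) computes a label for every vertex by repeatedly aggregating the labels of its neighbours. Vertices that receive the same label are treated alike by whatever uses the result, so a basic question about a GNN is which vertices it separates. For standard GNNs the Weisfeiler-Lehman (WL) algorithm gives a tight bound~\cite{morris,xu}.

Geerts, Mazowiecki and P\'erez~\cite{gmp} refined this analysis. They write $M_1\preceq M_2$ if, round by round, the network $M_2$ separates all vertices that $M_1$ separates, and they lift this order to classes of networks. They then study degree normalisation, as used in the graph convolutional networks (GCNs) of Kipf and Welling~\cite{kw}. Normalising a message by the degree of its receiver keeps a network below the WL algorithm. Normalising by the degree of its sender can put the network one step ahead.

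In this paper we return to the order on individual networks. Suppose that $M_2$ was obtained from a trained GCN $M_1$ by pruning or by rounding its weights. Is there a graph on which a distinction has been lost? That is, \emph{can one decide whether $M_1\preceq M_2$ holds on all graphs?}

Work on the verification of GNNs suggests that one cannot. For sum aggregation, S\"alzer and Lange~\cite{sl} show that output reachability is undecidable for graph classifiers, and decidable for vertex classifiers when the degree is bounded; see~\cite{saelzer} for a recent lower bound in that setting. Without a degree bound, Benedikt, Lu and Tan~\cite{blt} show that satisfiability of ReLU vertex classifiers is undecidable on undirected graphs. Their decidable cases need eventually constant activation functions (see also~\cite{nunn}), or directed graphs in which messages travel one way only. A GCN uses ReLU, runs on undirected graphs of any degree, and in addition computes with square roots of degrees. Certification methods for GCNs, such as~\cite{zg}, bound the behaviour on perturbations of one given graph. We know of no earlier decision procedure for GCNs over all graphs, and of no earlier study of $\preceq$ as a decision problem.

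\paragraph{Contributions.}
We consider ReLU networks that normalise by a power $\alpha<1$ of the receiver's degree and a power $\beta$ of the sender's degree. For $\beta=0$ we confirm the expectation above (Theorem~\ref{thm:anon}):
\begin{enumerate}[(i)]
\item The order $\preceq$ is undecidable for every rational $0\le\alpha<1$, already on unlabelled graphs and for a fixed number of rounds. This extends undecidability from sums to normalised sums.
\end{enumerate}
For $\beta>0$ the expectation is wrong (Theorem~\ref{thm:aware}):
\begin{enumerate}[resume*]
\item The vectors aggregated in a given round lie in a computable polyhedral cone, and every rational point of its relative interior is attained exactly on some tree.
\item The order $\preceq$ is EXPTIME-complete, and coNP-complete for each fixed number $T\ge2$ of rounds. The same holds for equality of the computed functions.
\item Whether $M_1\preceq M_2$ holds does not depend on the exponents, nor on the trade-off parameter $p$ that is central in~\cite{gmp}. If it holds, it continues to hold with any non-negative propagation matrix.
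\end{enumerate}
Thus, within this family, two networks can be compared algorithmically if and only if their architecture is one step ahead of the WL algorithm.

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} collects the results that we import. Sections~\ref{sec:nets} and~\ref{sec:compare} define the networks and the decision problem. The case $\beta=0$ is treated in Section~\ref{sec:anon} and the case $\beta>0$ in Section~\ref{sec:aware}; the two can be read independently. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $\relu(x)=\max(x,0)$, applied entrywise to vectors, and $\|\cdot\|$ for the $\ell_1$-norm. The bracket $[\,\cdot\,]$ is $1$ if the enclosed condition holds and $0$ otherwise. Rational numbers are encoded in binary.

\paragraph{Labelled graphs.}
Graphs are finite, simple and undirected, have no isolated vertices, and need not be connected. We write $d_v$ for the degree of $v$, $\bA$ for the adjacency matrix and $\bD$ for the diagonal matrix of degrees. Vertices carry labels from an \emph{alphabet}, a non-empty finite set $\Sigma\subseteq\Q^{s_0}$ of row vectors. The alphabet is \emph{one-hot} if it consists of the unit vectors. Graphs over $\Sigma=\{1\}$ are \emph{unlabelled}.

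\paragraph{Convex cones.}
We write $\cone X$ for the set of non-negative combinations of elements of $X$, $\ccone X$ for its closure, and $\ri$ for the relative interior. We use the following standard facts~\cite{rock}.
\begin{itemize}
\item A convex set and its closure have the same relative interior, and $\ri$ commutes with linear images of convex sets. For a convex cone $K$ we have $K+\ri K\subseteq\ri K$.
\item Every point of $\cone X$ is a non-negative combination of linearly independent elements of $X$ (Carath\'eodory). The coefficients are rational if the point and $X$ are.
\item Sums and rational linear images of rational polyhedral cones are rational polyhedral cones, and hence closed.
\end{itemize}

\paragraph{Two hard problems.}
Our reductions start from the following results.

\begin{theorem}[\cite{mat}]\label{thm:h10}
It is undecidable whether a system of quadratic equations with integer coefficients has a solution in $\N$.
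\end{theorem}

A \emph{monotone program} is a list of assignments, each of which sets a variable to a maximum of sums of variables and constants from $\{0,1\}$.

\begin{theorem}[{\cite[Theorems 5 and 7, Proposition 6]{balaji}}]\label{thm:slp}
The following problem is EXPTIME-complete. Given a monotone program, initial values in $\N$ and a number $N$ in binary, decide whether one given variable is at least as large as another after $N$ executions of the program.
\end{theorem}

\section{Degree-normalised networks}\label{sec:nets}

\subsection{Definition}

A \emph{scheme} consists of rational numbers $0\le\alpha<1$, $\beta\ge0$ and $0\le p\le1$, and an integer $\rho\ge0$. It assigns to each graph the propagation matrix
\[
\bS:=(\bD+\rho\bI)^{-\alpha}(\bA+p\bI)(\bD+\rho\bI)^{-\beta}.
\]
A \emph{network} with $T$ rounds consists of weight matrices $\bW^{(t)}\in\Q^{s_{t-1}\times s_t}$ and biases $\mathbf b^{(t)}\in\Q^{s_t}$ for $1\le t\le T$. Let $\bL^{(0)}$ be the matrix whose rows are the vertex labels. In round $t$, vertex $v$ receives the label
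\[
\bL^{(t)}_v:=F_t\bigl((\bS\bL^{(t-1)})_v\bigr),\qquad\text{where}\quad F_t(y):=\relu\bigl(y\bW^{(t)}+\mathbf b^{(t)}\bigr).
\]

We call the scheme \emph{anonymous} if $\beta=0$ and \emph{degree-aware} if $\beta>0$. This agrees with~\cite{gmp}. For $\beta=0$, every network is equivalent to an anonymous message-passing network and is weaker than the WL algorithm~\cite[Proposition 6.6]{gmp}. For $\beta>0$, networks are at most one step ahead~\cite[Proposition 6.3]{gmp}, and some are ahead. Indeed, on the unlabelled path with five vertices $\bS\one$ separates the second vertex from the third, and one WL step does not.

\subsection{Examples}

Table~\ref{tab} lists some schemes together with our results for them. The last three rows differ from the second by the presence of a right-hand factor.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Propagation matrix & Origin & Deciding $\preceq$\\
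\midrule
$\bA+p\bI$ & GNN$^-$ in~\cite{gmp} & undecidable\\
$\bD^{-1/2}\bA$ & variance-preserving aggregation~\cite{vpa} & undecidable\\
$\bD^{-1/2}\bA\bD^{-1/2}$ & dGNN$_2$ in~\cite{gmp} & EXPTIME-complete\\
$(\bD+\bI)^{-1/2}(\bA+\bI)(\bD+\bI)^{-1/2}$ & GCN~\cite{kw} & EXPTIME-complete\\
$(\bD+\bI)^{-1/2}(\bA+p\bI)(\bD+\bI)^{-1/2}$ & GCN with trade-off~\cite{gmp} & EXPTIME-complete\\
\bottomrule
\end{tabular}
\caption{Some schemes and the complexity of comparing their networks.}\label{tab}
\end{table}

\subsection{On the scope of the model}

We use rational weights, which covers all weights stored as floating-point numbers, whereas~\cite{gmp} allows algebraic ones. Networks are evaluated exactly. We do not treat the sign activation, a second weight matrix for a vertex's own label, or $\alpha\ge1$, which includes mean aggregation.

The restriction to finite alphabets is harmless in Section~\ref{sec:aware}, where only $\cone\Sigma$ matters. In particular, allowing all real vectors as labels gives the same answers as the alphabet of unit vectors and their negatives.

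\section{Comparing the distinguishing power of two networks}\label{sec:compare}

The next definition is~\cite[Definition 4.1]{gmp}, quantified over all graphs.

\begin{definition}
Fix a scheme and an alphabet $\Sigma$, and let $M_1$ and $M_2$ be networks with $T$ rounds. We write $M_1\preceq M_2$ if, for every graph over $\Sigma$ and every $t\le T$, any two vertices with the same label under $M_2$ in round $t$ also have the same label under $M_1$ in round $t$.
\end{definition}

For a fixed scheme, \textsc{Compare} is the problem of deciding whether $M_1\preceq M_2$, given $\Sigma$, $M_1$ and $M_2$. The problem \textsc{Equal} asks instead whether the two networks compute the same final labels on all graphs over $\Sigma$.

All our lower bounds use one observation. Let $M$ be a network whose final label is a single number, its \emph{output}. Let $M^0$ be $M$ with the last weight matrix and bias set to zero. Since we may form disjoint unions of graphs,
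\begin{equation}\label{eq:const}
M\preceq M^0\iff\text{the output of $M$ is the same at all vertices of all graphs.}
\end{equation}
In our constructions the output is either identically zero or not constant. Each reduction therefore applies to both \textsc{Compare} and \textsc{Equal}.

\section{Comparing anonymous networks}\label{sec:anon}

Throughout this section $\beta=0$ and graphs are unlabelled. We put $g(d):=(d+\rho)^{-\alpha}$.

\begin{theorem}\label{thm:anon}
For every anonymous scheme, \textsc{Compare} and \textsc{Equal} are undecidable. This holds for unlabelled graphs and a number of rounds that depends only on $\alpha$.
\end{theorem}

As in~\cite{blt}, the source of undecidability is that messages travel both ways. A value that is sent to $n$ neighbours and returned comes back multiplied by $n$. Two difficulties are new. Our networks cannot process a label without first aggregating it. Moreover, for $\alpha>0$ every count arrives multiplied by an unknown factor $g(d_v)$, so a vertex of large degree cannot directly test whether a count equals one.

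\subsection{Signals}

A \emph{signal} is a rational linear combination of the coordinates of the final label of some network. It is a real function on the vertices of all graphs. The constant $\one$ can be produced in any round by the bias. Hence a network can be delayed by any number of rounds, and networks can be run side by side. It follows that signals are closed under rational linear combinations and under
\[
\chi_1,\dots,\chi_k\ \longmapsto\ \relu(\lambda_0+\lambda_1\bS\chi_1+\dots+\lambda_k\bS\chi_k)\qquad(\lambda_i\in\Q).
\]
In particular, $\bS\chi$ and $|\bS\chi|$ are signals if $\chi$ is. A signal is \emph{bounded} if one bound holds for it on all graphs. The following lemma lets us switch off unwanted vertices.

\begin{lemma}\label{lem:gate}
Let $\chi_1=\one,\chi_2,\dots,\chi_k$ be signals with values in $\{0,1\}$, and let $\zeta=\sum_i\lambda_i\bS\chi_i-\lambda_0$ with rational coefficients and $\lambda_1,\dots,\lambda_k>0$. Let $y$ be a rational affine function of finitely many $\bS\chi$, where each $\chi$ is a bounded signal.
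\begin{enumerate}[(a)]
\item Both $[\zeta>0]\,y$ and $[\zeta=0]\relu(y)$ are signals.
\item For any $\tau\in\Q^k$, the coefficients can be chosen so that $\zeta=0$ exactly where $(\bS\chi_1,\dots,\bS\chi_k)=\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\alpha<1$, the value $(\bS\one)_v=(d_v+p)g(d_v)$ tends to infinity with $d_v$. Vertices of bounded degree give only finitely many tuples $(\bS\chi_1,\dots,\bS\chi_k)$. So $\zeta$ takes only finitely many values below any bound, and there is a rational $\delta>0$ with $|\zeta|\ge2\delta$ wherever $\zeta\ne0$. Also $|y|=O(1+\bS\one)=O(1+|\zeta|)$. Hence, for a large integer $\Lambda$, we have $|y|\le\Lambda|\zeta-\delta|$ everywhere and $|y|\le\Lambda|\zeta|$ wherever $\zeta\neq0$. Checking the cases $\zeta>0$, $\zeta=0$ and $\zeta<0$ gives
\begin{align*}
[\zeta>0]\,y&=\relu\bigl(y+\Lambda(\zeta-\delta)\bigr)-\relu\bigl(\Lambda(\zeta-\delta)\bigr),\\
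[\zeta=0]\relu(y)&=2\relu(y+\Lambda\zeta)-\relu(y+2\Lambda\zeta)-[\zeta>0]\,y.
\end{align*}
This proves (a). For (b), take $\lambda_1,\dots,\lambda_k\in[1,2]$ and $\lambda_0=\sum_i\lambda_i\tau_i$. Over all such choices, only finitely many tuples can make $\zeta$ vanish. Each of them other than $\tau$ rules out one hyperplane of coefficients, and we choose a rational point outside these hyperplanes.
\end{proof}

All values involved are algebraic, so $\delta$, $\Lambda$ and the $\lambda_i$ can be computed from bounds on the signals.

Given a system of quadratic equations, we will construct a signal $\score$ with two properties:
\begin{enumerate}[(S1)]
\item If $\score$ is positive at some vertex, then the system is solvable and the component of that vertex is not a single edge.
\item If the system is solvable, then $\bS\,\score$ is positive at some vertex of some graph.
\end{enumerate}
Let $M$ have output $\relu(\bS\,\score)$. This output vanishes on a single edge, and it is positive somewhere if and only if the system is solvable. Theorem~\ref{thm:anon} then follows from~\eqref{eq:const} and Theorem~\ref{thm:h10}.

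\subsection{Sum aggregation}

\begin{proof}[Proof of Theorem~\ref{thm:anon} for $\alpha=0$]
We first rewrite the system. Shift the variables so that they range over positive integers. Replace constants using a variable $n$ with $n=n^2$, and products using $2xy=(x+y)^2-x^2-y^2$ with a new variable for $x+y$. The equations are now homogeneous linear equations, with integer coefficients, in $k\geq 1$ positive unknowns and their squares. Index the unknowns as $n_j$ for $k+2\le j\le2k+1$.

Let $\mathcal T(n)$ be the following tree. Its root is adjacent to one leaf and to vertices $v_j$. Each $v_j$ has $n_j$ children, and each of these children has $j$ leaves as children. We recognise such roots using four signals with values in $\{0,1\}$:
\begin{itemize}
\item $\leaf$ marks the vertices of degree $1$;
\item $\theta_j$ marks the vertices of degree $j+1$ with exactly $j$ leaf neighbours;
\item $\psi_j:=[\bS(\one-\theta_j)=1+p]$;
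\item $\mathsf{root}$ marks the vertices of degree $k+1$ at which $\bS\,\leaf=1$, and $\bS\theta_j=0$ and $\bS\psi_j=2$ for all $j$.
\end{itemize}
The signal $\psi_j$ is obtained by applying a narrow triangular function, which is a combination of three ReLUs, to a quantity with values in $\N\cup(\N+p)$. The other three come from Lemma~\ref{lem:gate} with $y=1$. Where $\theta_j=1$ we have $\bS(\one-\theta_j)\ge j\ge3$. So $\psi_j(v)=1$ if and only if $\theta_j$ vanishes at $v$ and at exactly one neighbour of $v$.

The root of $\mathcal T(n)$ is marked by $\mathsf{root}$. Conversely, suppose $\mathsf{root}(r)=1$. All $\theta_j$ vanish at $r$ and at its $k+1\ge2$ neighbours, so $\psi_j(r)=0$. The only leaf neighbour of $r$ satisfies every $\psi_j$. Hence exactly one further neighbour $v_j$ satisfies $\psi_j$. It is not a leaf, and $\theta_j=1$ at all its neighbours other than $r$. The $v_j$ are therefore distinct, and the component of $r$ is some $\mathcal T(n)$ with root $r$.

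Counting walks in $\mathcal T(n)$ gives $(\bA^2\theta_j)_r=n_j$ and $(\bA^4\theta_j)_r=n_j(n_j+j+k+1)$. Put
\[
\nu_j:=(\bA^2-p^2\bI)\theta_j,\qquad \nu_j':=(\bA^4-p^4\bI)\theta_j-(j+k+1)\nu_j.
\]
As $\bA=\bS-p\bI$, both have the form $\bS\chi$ for a signal $\chi$. At $r$ they equal $n_j$ and $n_j^2$. At the leaf next to $r$ they vanish, because its distance to every vertex marked by $\theta_j$ is odd.

Substitute $\nu_j$ and $\nu'_j$ into the left-hand sides of the equations, and let $\mathsf{err}$ be the sum of the absolute values. Set $\score:=\mathsf{root}-\mathsf{err}$. The signal $\mathsf{err}$ is non-negative everywhere and an integer at marked roots, which gives (S1). If $n$ is a solution, then $\score$ is $1$ at the root of $\mathcal T(n)$ and $0$ at the adjacent leaf. So $\bS\,\score=1$ at that leaf, which gives (S2). The number of rounds is an absolute constant.
\end{proof}

\subsection{Normalisation by the receiver}

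\begin{proof}[Proof of Theorem~\ref{thm:anon} for $0<\alpha<1$]
Write $\alpha=a/c$ with integers $0<a<c$. Let the system have unknowns $n_1,\dots,n_k\in\N$. Homogenise its equations to degree two using a variable $n_0$, and let $P(n_0,\dots,n_k)$ be the sum of their squares.

\emph{Hubs and ports.}
For all large $d$, the value $(d+p)g(d)$ exceeds its values at all smaller degrees. Choose distinct degrees $\Delta_j\ge2$ in this range, for $j\in\{0,\dots,k,*\}$, such that each $g(\Delta_j)$ is rational. Then choose $\Delta\ge\max_j\Delta_j$ such that all $d>\Delta$ satisfy
\begin{equation}\label{eq:large}
d\,g(d)\ge2\qquad\text{and}\qquad\Bigl(\frac{d-1/g(d)}{d+\rho}\Bigr)^a>\frac34 .
\end{equation}
A \emph{hub} is a vertex of degree greater than $\Delta$. A \emph{$j$-port} is a vertex of degree $\Delta_j$ with exactly one hub among its neighbours. Hubs are defined by a threshold on $\bS\one$, and $j$-ports by one rational value of $(\bS\one,\bS\,\hub)$. So Lemma~\ref{lem:gate} applies to their indicators $\hub$ and $\theta_j$. At a hub of degree $d$, let $n_j$ be the number of adjacent $j$-ports and put $\gamma_j:=g(d)\,n_j$.

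\emph{Multiplication.}
A \emph{hub signal} is a bounded non-negative signal that vanishes outside hubs. Let $\chi$ be any bounded non-negative signal, and let $C\ge2$ be an integer that bounds $\bS\chi$ at vertices of degree at most $\Delta$. Then
\begin{equation}\label{eq:clip}
\hub\cdot\min(C,\bS\chi)=\hub\cdot\bS\chi-\relu(\bS\chi-C)
\end{equation}
is a hub signal. Given a hub signal $\varphi$, take $\chi=\theta_j\relu(\bS\varphi)/g(\Delta_j)$. At each $j$-port this is the value of $\varphi$ at the adjacent hub, and elsewhere it is zero. Thus~\eqref{eq:clip} is a hub signal with value $\min(C,\gamma_j\varphi)$ at every hub. Starting from $\hub$, we can in this way compute any monomial in the $\gamma_j$, with each partial product capped at some constant $C\ge2$.

\emph{Three tests.}
Let $\varphi_1$ be $\hub$ minus the signal~\eqref{eq:clip} for $\chi=\one-\theta_*$. At a hub, $\varphi_1>0$ means that $g(d)(d-n_*+p)<1$. By~\eqref{eq:large}, this implies
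\[
\gamma_0,\dots,\gamma_k<1,\qquad\gamma_*\ge1,\qquad\tfrac34<\bigl(n_*/(d+\rho)\bigr)^a\le1 .
\]
Consider such a hub. Since $g(d)^c=(d+\rho)^{-a}$, we have
\[
\gamma_0^{\,c-a}\gamma_*^{\,a}=n_0^{\,c-a}\bigl(n_*/(d+\rho)\bigr)^a .
\]
This is at most $1$ if $n_0\le1$, and greater than $3/2$ if $n_0\ge2$. Compute this monomial with the factors $\gamma_0$ first, and let $\varphi_2$ be $\frac32\hub$ minus the result. If $n_0\le1$, no cap is reached. If a cap is reached, the result stays at least $2$, because $\gamma_*\geq1$. Hence $\varphi_2\ge\frac12$ if $n_0\le1$, and $\varphi_2<0$ otherwise.

Monomials in $\gamma_0,\dots,\gamma_k$ never reach a cap at such a hub. So there is a linear combination $\varphi_3$ of hub signals whose value there is
\[
\gamma_0^4-P(\gamma_0,\dots,\gamma_k)=g(d)^4\bigl(n_0^4-P(n_0,\dots,n_k)\bigr).
\]
As $P$ takes non-negative integer values, a hub at which $\varphi_1,\varphi_2,\varphi_3$ are all positive has $n_0=1$ and $P(1,n_1,\dots,n_k)=0$.

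\emph{The score.}
By Lemma~\ref{lem:gate},
\[
\score:=\theta_0\cdot\bigl(\relu(\bS\varphi_3)-\relu(\bS\varphi_3-\bS\varphi_1)-\relu(\bS\varphi_3-\bS\varphi_2)\bigr)
\]
is a signal. It can be positive only at a $0$-port whose hub passes all three tests, which gives (S1).

Given a solution, take a vertex with one neighbour of degree $\Delta_0$, with $n_j$ neighbours of degree $\Delta_j$ for $1\le j\le k$, and with $n_*$ neighbours of degree $\Delta_*$. Complete these degrees with leaves. As $n_*\to\infty$, at the centre we have $\varphi_1\to1$, $\varphi_2\ge\frac12$ and $0<\varphi_3=g(d)^4\to0$. For large $n_*$, $\score$ is therefore positive at the only $0$-port and zero elsewhere, which gives (S2). The construction uses $O(c)$ rounds.
\end{proof}

\section{Comparing degree-aware networks}\label{sec:aware}

Throughout this section $\beta>0$. Both proofs in Section~\ref{sec:anon} began by recognising vertices of a given small degree. We will see that a vertex of large degree can now imitate such a vertex arbitrarily well, by having neighbours of suitable degrees.

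\begin{theorem}\label{thm:aware}
For every degree-aware scheme:
\begin{enumerate}
\item \textsc{Compare} and \textsc{Equal} are EXPTIME-complete. They are coNP-complete for each fixed number $T\ge2$ of rounds. Hardness holds for one-hot alphabets and networks without biases.
\item If $M_1\preceq M_2$, then the same holds when $\bS$ is replaced by arbitrary non-negative matrices. In particular, all degree-aware schemes define the same order $\preceq$.
\end{enumerate}
\end{theorem}

We first determine what a network can aggregate. From this we derive the upper bounds and the second item, and finally the lower bounds.

\subsection{The aggregates of a network}

Fix an alphabet and a network. Let $Y_t$ be the set of all vectors $(\bS\bL^{(t)})_v$, over all graphs and vertices. Define
\[
K_0:=\cone\Sigma,\qquad K_t:=\ccone\,F_t(K_{t-1}).
\]
These cones do not depend on the scheme. We describe them by the usual extended formulation for a union of polyhedra~\cite{balas}.

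\begin{lemma}\label{lem:poly}
Each $K_t$ is a rational polyhedral cone. It is the projection of the solution set of a system of linear inequalities that can be computed in exponential time.
\end{lemma}

\begin{proof}
This is clear for $t=0$. For $t\geq1$, let
\[
Q:=\bigl\{\relu(y\bW^{(t)}+\mu\mathbf b^{(t)})\ \big|\ y\in K_{t-1},\ \mu\ge0\bigr\}.
\]
For $\mu>0$ the displayed vector is $\mu F_t(y/\mu)$, and for $\mu=0$ it is a limit of such vectors. Hence $F_t(K_{t-1})\subseteq Q\subseteq K_t$. An \emph{activation pattern} declares each coordinate of $y\bW^{(t)}+\mu\mathbf b^{(t)}$ to be $\ge0$ or $\le0$, which makes $\relu$ linear. So $Q$ is a union of $2^{s_t}$ rational polyhedral cones. Their sum is $\cone Q$ and is closed, so it equals $K_t$. A system for $K_t$ uses one copy of the system for $K_{t-1}$ per pattern. Its size is $2^{s_1+\dots+s_t}$ times a polynomial.
\end{proof}

The main step is that the cones are almost entirely attained.

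\begin{proposition}\label{prop:range}
We have $\Q^{s_t}\cap\ri K_t\subseteq Y_t\subseteq K_t$. Every point of the first set is attained on a tree.
\end{proposition}

Making one neighbour negligible by copying the others is a familiar device for mean aggregation; see e.g.~\cite{mean}. Approximation is not enough here, because $\preceq$ is about equal labels. A vertex also hears from itself and from its parent, and these contributions must be cancelled exactly. We therefore prescribe the labels of all rounds at once.

Define sets $X_t$ of \emph{histories}, and cones $H_t$, by
\[
X_0:=\Sigma,\quad H_t:=\ccone\,X_t,\quad
X_{t+1}:=\bigl\{(\sigma,F_1(y_0),\dots,F_{t+1}(y_t))\ \big|\ \sigma\in\Sigma,\ (y_0,\dots,y_t)\in H_t\bigr\}.
\]
Blocks are numbered from $0$. A \emph{type} of level $0$ is a label. A type of level $t+1$ is a pair $(\sigma,y)$ of a label and a rational point $y\in\ri H_t$. A type $\tau$ determines a rational history $x(\tau)$ by the formulas above.

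\begin{lemma}\label{lem:hist}
\begin{enumerate}[(a)]
\item Deleting the last block maps $X_{t+1}$ into $X_t$.
\item Every rational $y\in\ri H_t$ is a non-empty finite sum $\sum_jq_j\,x(\tau_j)$, where the $q_j$ are positive rationals and the $\tau_j$ are types of level $t$ whose histories span $\spn H_t$.
\item Every rational point of $\ri K_t$ is the last block of a rational point of $\ri H_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is clear for $t=0$. If it holds for $t$, then deleting the last block maps $H_{t+1}$ into $H_t$, which gives the claim for $t+1$.

(b) We show by induction that the histories of types of level $t$ are dense in $X_t$. This is clear for $t=0$. If it holds for $t$, then $\spn H_t$ is spanned by rational vectors. So the rational points of $\ri H_t$ are dense in $H_t$, and continuity gives the claim for $t+1$.

These histories thus generate a convex cone that is dense in $H_t$, and so contains $\ri H_t$. Choose a non-empty list $x_1,\dots,x_r$ of them that spans $\spn H_t$. For a small rational $\varepsilon>0$, the point $y-\varepsilon\sum_ix_i$ lies in $\ri H_t$. Now apply Carath\'eodory's theorem to it.

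(c) Let $\pi$ be the projection onto the last block. By induction and continuity, $K_t$ is the closure of $\pi(H_t)$. Hence $\ri K_t=\pi(\ri H_t)$. The preimage in $\spn H_t$ of a rational point of $\ri K_t$ is a rational affine space that meets the relatively open set $\ri H_t$. It therefore meets it in a rational point.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:range}]
The inclusion $Y_t\subseteq K_t$ follows by induction, because $\bS$ is non-negative. For the other inclusion, by Lemma~\ref{lem:hist}(c) it suffices to take a type $(\sigma,y)$ of level $t+1$ and build a tree whose root aggregates the blocks of $y$.

\emph{A tree of types.}
Starting from this type, apply Lemma~\ref{lem:hist}(b) repeatedly. We obtain a finite tree of types in which each type $\tau=(\sigma,y)$ of positive level has children $\tau_j$ with $y=\sum_jq_j\,x(\tau_j)$. Let $\tau'$ be the parent of $\tau$, and let a bar denote truncation to the level of the $\tau_j$. By parts (a) and (b) there are rationals $\xi_j,\xi'_j$, possibly negative, with
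\[
p\,\bar x(\tau)=\sum_j\xi_j\,x(\tau_j),\qquad\bar x(\tau')=\sum_j\xi_j'\,x(\tau_j).
\]
At the root we take $\bar x(\tau')=0$ and $\xi'_j=0$.

Write $\alpha=a/c$ and $\beta=b/c$ with integers $0\le a<c$ and $b\ge1$. Put $e:=2^b-1$. Let $R$ be a common multiple of $2e$ and of the denominators of all the finitely many numbers $q_j,\xi_j,\xi'_j$. Constants in $O(\cdot)$ may depend on all these data.

\emph{Choosing degrees.}
We build the graph from the root downwards. Each vertex gets a type, the label of that type, and a \emph{parameter} $m$, which is a positive integer dividing a power of $R$. Its degree will be $m^c-\rho$. The entry of $\bS$ for a receiver with parameter $m$ and an adjacent sender with parameter $m'$ is then $m^{-a}(m')^{-b}$. We maintain that the parent's parameter $m'$ satisfies $m'\le m^{2b}$, and put $m'=m$ at the root. Since the depth is fixed, all parameters are as large as we wish once the root's parameter is a large enough power of $R$.

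Consider a vertex whose type $\tau$ has positive level. For large $m$ and $m'$, the numbers
\[
w_j:=m^aq_j-m^{-b}\xi_j-(m')^{-b}\xi'_j
\]
are positive. We give the vertex children of each type $\tau_j$, with parameters $m_u\ge m^{1/(2b)}$, such that
\begin{equation}\label{eq:egypt}
\sum_{u\text{ child of type }\tau_j}m_u^{-b}=w_j\quad\text{for all }j.
\end{equation}
The number of children must be exactly $m^c-\rho-1$, or $m^c-\rho$ at the root.

Let $m_0$ be the least power of $R$ that is at least $m^{1/(2b)}$, so that $m_0^b=O(\sqrt m)$. Both $m$ and $m'$ divide a power $R^{O(\log m)}$. Hence the expansion of $w_j$ in base $R^b$ ends $O(\log m)$ digits after the point. Take $\lfloor w_jm_0^b\rfloor$ terms $m_0^{-b}$, and write the remainder digit by digit as a sum of $O(\log m)$ terms $(R^i)^{-b}$ with $R^i>m_0$. This satisfies~\eqref{eq:egypt} with $O(m^{a+1/2})=o(m^c)$ children in total.

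To increase the number of children we use the classical argument for cutting a cube into smaller cubes. A child with parameter $m_u$ can be replaced by $2^b$ children with parameter $2m_u$, or by $e^b$ children with parameter $em_u$, all of the same type. Both moves preserve~\eqref{eq:egypt}. They add $e$ and $e^b-1$ children, respectively. These two numbers are coprime, so every increase beyond a constant can be achieved. For large $m$ we thus reach the required number exactly.

Finally, vertices of level $0$ are given their degrees by attaching leaves with arbitrary labels.

\emph{Correctness.}
We claim that every vertex whose type has level at least $i$ carries block $i$ of its history in round $i$. This is clear for $i=0$. Assume it for $i$, and let $v$ have type $\tau=(\sigma,y)$ of level at least $i+1$. The claim applies to $v$, its parent and its children. So $(\bS\bL^{(i)})_v$ is block $i$ of
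\[
m^{-a}\Bigl(p\,m^{-b}\,\bar x(\tau)+(m')^{-b}\,\bar x(\tau')+\sum_jw_j\,x(\tau_j)\Bigr)=\sum_jq_j\,x(\tau_j)=y .
\]
Hence $v$ carries $F_{i+1}(y_i)$ in round $i+1$, as claimed. For the root and $i=t$ we get $(\bS\bL^{(t)})_v=y_t$.
\end{proof}

\begin{example}
Take unlabelled graphs and $F_1(y)=(\relu(y),\relu(y-1))$. Then $K_0=[0,\infty)$ and $K_1=\{(y_1,y_2)\mid y_1\ge y_2\ge0\}$. Every rational pair with $y_1>y_2>0$ is aggregated on some tree. No pair with $y_1=y_2$ is, because $\bS\one>0$. So the relative interior cannot be replaced by the whole cone.
\end{example}

\subsection{A decision procedure}

The rational points of $\ri K_{T-1}$ are dense in $K_{T-1}$, and $F_T$ is continuous and piecewise affine. Solving one linear program per activation pattern therefore gives the following.

\begin{corollary}\label{cor:range}
The closure of the set of final labels of a network, over all graphs, is the finite union of rational polyhedra $F_T(K_{T-1})$. The supremum of a rational linear function of the final label is rational or infinite, and can be computed in exponential time.
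\end{corollary}

Now let $M_1$ and $M_2$ be given. Run them side by side as one network, with cones $K_t$. Let $F_t^1$ and $F_t^2$ be the parts of $F_t$ that produce the labels of $M_1$ and $M_2$.

\begin{proposition}\label{prop:crit}
We have $M_1\not\preceq M_2$ if and only if there are $1\le t\le T$ and $y,y'\in K_{t-1}$ with
\begin{equation}\label{eq:crit}
F^2_t(y)=F^2_t(y')\quad\text{and}\quad F^1_t(y)\ne F^1_t(y').
\end{equation}
\end{proposition}

\begin{proof}
Necessity follows from $Y_{t-1}\subseteq K_{t-1}$. For sufficiency, we move $y$ and $y'$ to rational points of the relative interior.

Each coordinate of $F_t^2$ has the form $\relu\circ\,\ell$ with $\ell$ affine. If $\ell(y)\ne\ell(y')$, then both values are at most $0$, so $\ell$ is negative on the open segment between $y$ and $y'$. Move the two points slightly towards each other. Then $F^1_t$ still separates them, and every $\ell$ is either equal at the two points or negative at both. These properties persist if we add the same small vector of $\ri K_{t-1}$ to both points, which puts them in $\ri K_{t-1}$.

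The equalities $\ell(y)=\ell(y')$ that hold define a rational subspace of $(\spn K_{t-1})^2$, and all other conditions are open in that subspace. So we can take $y$ and $y'$ rational. By Proposition~\ref{prop:range} they are aggregated at the roots of two trees. The disjoint union of these trees shows that $M_1\not\preceq M_2$.
\end{proof}

\begin{proof}[Proof of the upper bounds and of item 2 in Theorem~\ref{thm:aware}]
Choose $t$, the activation patterns of $F_t$ at $y$ and at $y'$, and a coordinate in which $F_t^1(y)>F_t^1(y')$. With two copies of the system from Lemma~\ref{lem:poly}, condition~\eqref{eq:crit} becomes a system of strict and non-strict linear inequalities of exponential size. There are exponentially many choices, and linear programming takes polynomial time. So \textsc{Compare} is in EXPTIME. By Corollary~\ref{cor:range}, \textsc{Equal} fails exactly if $F_T^1(y)\ne F_T^2(y)$ for some $y\in K_{T-1}$, and this is tested in the same way.

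By Carath\'eodory's theorem, a point of $K_t$ is a sum of at most $s_t$ points of the set $Q$ in the proof of Lemma~\ref{lem:poly}. Guess their activation patterns, and continue recursively. The resulting system has size $s_1\cdots s_t$ times a polynomial. For fixed $T$, both problems are therefore in coNP.

The inclusion $Y_t\subseteq K_t$ used only that $\bS$ is non-negative. A failure of $\preceq$ for any non-negative matrix thus yields~\eqref{eq:crit}, and hence a failure for every degree-aware scheme.
\end{proof}

\subsection{Matching lower bounds}

By Proposition~\ref{prop:crit} we can now argue with cones alone. A \emph{circuit} is built from rational linear combinations and ReLU gates, without constant terms. Circuits can compute $\min$, $\max$ and $\|\cdot\|$. A map is \emph{shallow} if it has the form $w\mapsto\relu(w\bU)\bU'$ with rational matrices. Rational linear maps are shallow. One round applies only a shallow map, so we flatten circuits by guessing the values of their gates.

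\begin{lemma}\label{lem:flat}
From a circuit computing a real function $\phi(w)$, one can compute in polynomial time a shallow function $\tilde\phi(w,\theta)$ with $\min_\theta\tilde\phi(w,\theta)=\phi(w)$ for all $w$.
\end{lemma}

\begin{proof}
Introduce a variable $\theta_i$ for each ReLU gate. Let $\ell_i(w,\theta_1,\dots,\theta_{i-1})$ be the linear form entering gate $i$, and let $\ell_0(w,\theta)$ be the output form. The error at gate $i$ is $|\theta_i-\relu(\ell_i)|=|\min(\theta_i,\theta_i-\ell_i)|$. Propagating errors through the gates gives an integer $\Lambda$ of polynomial bit length such that $|\ell_0(w,\theta)-\phi(w)|$ is at most $\Lambda$ times the sum of these errors. The shallow function
\[
\omega(r,s):=|r|+|s|-|r-s|+\relu(-r)+\relu(-s)
\]
is at least $|\min(r,s)|$, and vanishes when $\min(r,s)=0$. Take $\tilde\phi:=\ell_0+\Lambda\sum_i\omega(\theta_i,\theta_i-\ell_i)$.
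\end{proof}

\begin{lemma}\label{lem:free}
Let $\Phi_1,\dots,\Phi_T$ be shallow maps, with $\Phi_T$ real-valued, and put
\[
C_0:=\R^0,\qquad C_t:=\cone\Phi_t(C_{t-1}\times\R^{k_t}).
\]
One can compute in polynomial time a network $M$ with $T+1$ rounds, no biases and a one-hot alphabet, with the following property. Its output is not constant if $C_T$ contains a positive number, and is identically zero otherwise.
\end{lemma}

\begin{proof}
We call the last $k_t$ arguments of $\Phi_t$ \emph{free}. Extend $\Phi_t$ by the identity on the free arguments of later maps, and write the result as $w\mapsto\relu(w\bU_t)\bU'_t$. Let $\bU_0'$ be an identity matrix stacked on its negative, so that it maps the orthant $K_0$ onto $\R^{k_1+\dots+k_T}$. Put $\bW^{(t)}:=\bU'_{t-1}\bU_t$ and $\bW^{(T+1)}:=\bU_T'$.

Without biases, the proof of Lemma~\ref{lem:poly} shows that $K_t=\cone F_t(K_{t-1})$. By induction, $K_t\bU_t'=C_t\times\R^{k_{t+1}+\dots+k_T}$. By Corollary~\ref{cor:range}, the outputs are dense in $\relu(C_T)$, which is $\{0\}$ or $[0,\infty)$.
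\end{proof}

The lower bound for a fixed number of rounds is a variant of the known NP-hardness of verifying ReLU networks~\cite{katz}.

\begin{proposition}
For each fixed $T\ge2$, \textsc{Compare} and \textsc{Equal} are coNP-hard.
\end{proposition}

\begin{proof}
Let positive integers $a_1,\dots,a_n$ be an instance of \textsc{Partition}, and put
\[
\phi(\mu,x):=\Bigl|\sum_ia_ix_i\Bigr|+\sum_ia_i\bigl||x_i|-|\mu|\bigr|-|\mu|.
\]
If $\sum_ia_is_i=0$ for some signs $s_i=\pm1$, then $\phi(1,s)=-1$. Otherwise $|\sum_ia_is_i|\ge1$ for all signs. Taking for $s_i$ the sign of $x_i$, the triangle inequality then gives $\phi\ge0$. Apply Lemma~\ref{lem:free} to $\Phi_1=-\tilde\phi$, followed by $T-2$ identity maps.
\end{proof}

For EXPTIME-hardness we simulate $N$ executions of a monotone program in $O(\log N)$ rounds. Only convex information survives the formation of cones. We therefore carry an upper bound on one variable and a dual lower bound on the other, and double the number of steps covered in each round.

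\begin{proposition}
\textsc{Compare} and \textsc{Equal} are EXPTIME-hard.
\end{proposition}

\begin{proof}
\emph{A normal form.}
In this proof the states of the program are column vectors. Take an instance from Theorem~\ref{thm:slp} and store the constant $1$ in a new variable. Each assignment then acts as an entrywise maximum of non-negative linear maps. If there are $k$ assignments, arrange $k$ copies of the variables in a cycle, let the $j$th assignment map copy $j$ to the next copy, and multiply $N$ by $k$. Scaling all matrices, or the initial vector, by a positive number does not affect the final comparison. Since EXPTIME is closed under complement, it is therefore EXPTIME-hard to decide whether
\begin{equation}\label{eq:goal}
f^N(\xi)_1>f^N(\xi)_2,\qquad\text{where }f(x):=\max_i\bP_ix .
\end{equation}
Here $N\ge1$ is given in binary, $\xi\in[0,1]^n$ is rational, and the $\bP_i$ are non-negative rational matrices with row sums at most $1$. Every iterate $f^K$ is monotone, positively homogeneous and entrywise convex. It maps $[0,1]^n$ into itself and satisfies $f^K(x+\varepsilon\one)\le f^K(x)+\varepsilon\one$ for $\varepsilon\ge0$.

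\emph{Certificates.}
Let $\Gamma_K$ be the set of pairs $(z,\varepsilon)$, with $z=(x,x',u,u')\in(\R^n)^4$ and $\varepsilon\ge0$, such that
\[
f^K(x)\le x'+\varepsilon\one\qquad\text{and}\qquad u\cdot\eta\le u'\cdot f^K(\eta)+\varepsilon\quad\text{for all }\eta\in[0,1]^n .
\]
This is a convex cone, and it is closed under increasing $\varepsilon$. The properties of $f^K$ give three rules, valid for every $z$.
\begin{enumerate}[(R1)]
\item $(z,\|z\|)\in\Gamma_K$.
\item For all vectors $\lambda_i\ge0$ we have $(z,\varepsilon)\in\Gamma_1$, where
\[
\varepsilon=\|x'-f(x)\|+\Bigl\|u-\sum_i\bP_i^\top\lambda_i\Bigr\|+\Bigl\|u'-\sum_i\lambda_i\Bigr\|.
\]
\item If $(\hat z,\hat\varepsilon)\in\Gamma_K$ and $(\check z,\check\varepsilon)\in\Gamma_{K'}$, then $(z,\varepsilon)\in\Gamma_{K+K'}$, where
\[
\varepsilon=\hat\varepsilon+\check\varepsilon+\|x-\hat x\|+\|\hat x'-\check x\|+\|\check x'-x'\|+\|u-\hat u\|+\|\hat u'-\check u\|+\|\check u'-u'\|.
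\]
\end{enumerate}
Rule (R2) uses $\lambda_i\cdot\bP_i\eta\le\lambda_i\cdot f(\eta)$. For (R3), chain the defining inequalities, using the second inequality for $\check z$ at the point $f^K(\eta)$. Each replacement of a vector by another costs at most the norm of their difference.

Call $z$ \emph{$K$-exact} if there are sequences $x=x^0,\dots,x^K=x'$ and $u=u^0,\dots,u^K=u'$, and vectors $\lambda^j_i\ge0$, such that for $0\le j<K$
\[
x^{j+1}=f(x^j),\qquad u^j=\sum_i\bP_i^\top\lambda^j_i,\qquad u^{j+1}=\sum_i\lambda^j_i .
\]

\emph{Doubling.}
The binary expansion of $N$ gives numbers $1=N_1,\dots,N_h=N$ with $N_t\in\{2N_{t-1},2N_{t-1}+1\}$. We construct shallow maps $\Phi_1,\dots,\Phi_h$ whose cones, in the sense of Lemma~\ref{lem:free}, satisfy
\begin{equation}\label{eq:inv}
\{(z,0,z',0)\mid z,z'\text{ are $N_t$-exact}\}\ \subseteq\ C_t\ \subseteq\ \Gamma_{N_t}\times\Gamma_{N_t}.
\end{equation}
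First define a circuit $\psi_t(w,z,\theta)$, where $w\in C_{t-1}$ and $\theta$ is a list of free arguments.
\begin{itemize}
\item For $t=1$, it is the error in (R2), with each $\lambda_i$ the ReLU of a free vector.
\item For $t>1$ and $N_t$ even, it is the error in (R3), applied to the two halves of $w$.
\item For $t>1$ and $N_t$ odd, first apply (R3) to the two halves of $w$ with a free tuple as the target. Then apply (R3), with target $z$, to the result and to another free tuple whose error is given by (R2).
\end{itemize}
In all cases $(z,\psi_t(w,z,\theta))\in\Gamma_{N_t}$. If $z$ is $N_t$-exact, then cutting its sequences into pieces gives $w\in C_{t-1}$ and $\theta$ with $\psi_t(w,z,\theta)=0$.

Let $\Phi_t$ have free arguments $z^1,z^2,\theta$ and output $(z^1,\varepsilon^1,z^2,\varepsilon^2)$. Here $\varepsilon^i$ is the function that Lemma~\ref{lem:flat} gives for
\[
\min\bigl(\psi_t(w,z^i,\theta),\ \|z^i\|\bigr),
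\]
with its own further free arguments for the gates. By (R1), every output lies in the convex cone $\Gamma_{N_t}\times\Gamma_{N_t}$. If $z$ and $z'$ are $N_t$-exact, then $(z,0,0,0)$ and $(0,0,z',0)$ are both outputs, so their sum lies in $C_t$. This proves~\eqref{eq:inv}.

\emph{The comparison.}
For $(z,\varepsilon)\in\Gamma_N$ and $\mu\ge0$, put
\[
\phi:=x'_2-u\cdot\xi+2\varepsilon+\|x-\mu\xi\|+\|u'-\mu\mathbf e_1\|,
\]
where $\mathbf e_1$ is the first unit vector. The two inequalities defining $\Gamma_N$ give $\phi\ge\mu\bigl(f^N(\xi)_2-f^N(\xi)_1\bigr)$.

Equality holds for $\mu=1$, $\varepsilon=0$ and the following $N$-exact tuple. Put $x^j=f^j(\xi)$ and $u^N=\mathbf e_1$. Working backwards, place each coordinate of $u^{j+1}$ in a vector $\lambda^j_i$ for which $\bP_ix^j$ attains the maximum in that coordinate. Then $u^j\ge0$ and $u^j\cdot x^j=u^{j+1}\cdot x^{j+1}$, so $u^0\cdot\xi=f^N(\xi)_1$.

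Regard $\phi$ as a circuit in the first half of a point of $C_h$, with $\mu$ the absolute value of a free argument, and put $\Phi_{h+1}:=-\tilde\phi$. Then $C_{h+1}$ contains a positive number if and only if~\eqref{eq:goal} holds. There are $O(\log N)$ maps, each of polynomial size, so Lemma~\ref{lem:free} and~\eqref{eq:const} complete the reduction.
\end{proof}

This completes the proof of Theorem~\ref{thm:aware}.

\section{Conclusions}\label{sec:concl}

Normalising by the sender's degree was known to gain one step over the WL algorithm. We have shown that, for $\alpha<1$, it also marks the border of decidability. Without it, ReLU networks can count neighbours and multiply the counts. With it, the choice of graph supplies arbitrary edge weights, and comparing two networks becomes linear programming on cones that do not depend on the normalisation. In particular, for two-layer GCNs the question whether one is weaker than another on all graphs is coNP-complete.

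Several questions remain. Our trees have very large degrees, and we have not determined the size of a smallest graph that witnesses $M_1\not\preceq M_2$. The proof of Proposition~\ref{prop:crit} uses rational weights, and that of Proposition~\ref{prop:range} uses an integer shift $\rho$. We do not know whether \textsc{Compare} stays decidable for arbitrary algebraic weights and shifts, as allowed in~\cite{gmp}. Finally, our two networks always share a scheme. It would be interesting to compare networks that use different ones.

\end{document}
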